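\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[algoruled,lined,noend,linesnumbered,algo2e]{algorithm2e}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slack}{\mathrm{sl}}
\newcommand{\rt}{\mathrm{root}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Complexity of Solving Real-Valued Games\\ with Approximate Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large zero-sum games are commonly solved by computing a sequence of approximate best responses. For real-valued games of sequential fat-shattering dimension $d$, the number of responses needed for an $\eps$-equilibrium was known to lie between $2^{\Omega(d)}$ and $2^{O(d/\eps^2)}$. We determine it up to a constant factor in the exponent. It is $(1/\eps)^{\Theta(d\ln\ln(1/\eps))}$ when responses may err by a small constant fraction of $\eps$, and $(1/\eps)^{\Theta(d)}$ when they may err by $\eps^{1+c}$ for a constant $0<c\le 1/4$. The lower bounds hold for the number of rounds, even with exponentially many queries per round.
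\end{abstract}

\section{Introduction}
In many games of interest, the actions cannot be listed. An action may be a classifier, a policy or a neural network, and the only practical way of finding a good one is to train it against a mixture of the opponent's actions. The double oracle algorithm~\cite{mgb} and its descendants in reinforcement learning~\cite{psro} solve games by repeating this step. Each step is a training run, so it is expensive and its result is only approximately optimal. We ask how many such steps are needed.

If one player has a known list of $m$ actions, then boosting finds an $\eps$-equilibrium from $O(\eps^{-2}\ln m)$ best responses~\cite{fs}. If neither player has such a list, an equilibrium need not even exist. It does exist when the sequential fat-shattering dimension of the game is finite~\cite{hlm,dg,rst}. Assos, Attias, Dagan, Daskalakis and Fishelson~\cite{assos} showed that it can then be found from best responses: their variant of the double oracle algorithm uses $2^{O(d/\eps^2)}$ calls, where $d$ is the dimension at scale $\Theta(\eps)$. They observed that the exponential dependence on $d$ is necessary by a result of Hazan and Koren~\cite{hk}. This left the dependence on $\eps$ open, with everything from polynomial to exponential possible. We settle it, and find that it depends on how accurately the best responses are computed.

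\paragraph{Games and Their Dimension.}
A game is a function $u:\cA\times\cB\to[0,1]$. We call the elements of $\cA$ \emph{rows} and those of $\cB$ \emph{columns}. The row player maximizes. All mixtures $\mu$ of rows and $\nu$ of columns have finite support, and $u$ extends to them by taking expectations. Write $V(\nu)=\sup_a u(a,\nu)$. The pair $(\mu,\nu)$ is an \emph{$\eps$-equilibrium} if $V(\nu)-\inf_b u(\mu,b)\le\eps$.

The sequential fat-shattering dimension $\dim_\alpha(A)$ of a set of rows $A$ at scale $\alpha>0$ is defined recursively. The empty set has dimension $-1$, and every other set has dimension at least $0$. For $r\ge0$, we have $\dim_\alpha(A)\ge r+1$ if there are a column $b$ and a number $y$ such that both
\[
\{a\in A: u(a,b)\le y\}\qquad\text{and}\qquad\{a\in A: u(a,b)\ge y+\alpha\}
\]
have dimension at least $r$. The definition for columns is symmetric. As in~\cite{assos}, the dimension of the game is the larger of $\dim_\alpha(\cA)$ and $\dim_\alpha(\cB)$.

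\paragraph{Solving Games with Oracles.}
An \emph{$\eta$-oracle} for the row player maps a mixture $\nu$ to a row $a$ with $u(a,\nu)\ge V(\nu)-\eta$. For the column player it maps $\mu$ to a column $b$ with $u(\mu,b)\le\inf_{b'}u(\mu,b')+\eta$. A \emph{solver} starts with one row and one column, and obtains further actions only from the two oracles. Its queries and its output are mixtures of actions it has obtained. It may evaluate $u$ on these actions for free, and it knows $\eps$, $\eta$ and the dimension bound. Following Karbasi and Larsen~\cite{kl}, we say that it has \emph{parallel complexity} $(p,t)$ if it works in $p$ rounds and asks at most $t$ simultaneous queries in each.

The accuracy of the oracles enters our bounds through the quantity
\[
\kappa=\log_2\frac{2\ln(1/\eta)}{\ln(\eps/\eta)}\ \ge\ 1,
\]
where we set $\kappa=1$ for $\eta=0$. Our first result is a lower bound.

\begin{theorem}\label{thm:lower}
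There is a universal constant $c_0>0$ with the following property. Let $0<\eps<c_0$, $\eps^{5/4}\le\eta\le\eps/512$ and $d\ge900$. For every randomized solver whose parallel complexity satisfies
\[
p\le(1/\eps)^{c_0d\kappa}\qquad\text{and}\qquad t\le\exp(c_0d\,\eps^{-1/10}),
\]
there are a finite game of dimension at most $d$ at every scale, starting actions, and deterministic $\eta$-oracles, on which the solver finds an $\eps$-equilibrium with probability at most $1/10$.
\end{theorem}

The bound on $t$ exceeds the bound on $p$, so the theorem also applies to the total number of calls made by a sequential solver. Two cases are worth spelling out. If $\eta$ is a constant fraction of $\eps$, then $\kappa=\Theta(\ln\ln(1/\eps))$. No solver is then polynomial in $1/\eps$, even on games of constant dimension. If $\eta=\eps^{1+c}$ for a constant $0<c\le1/4$, then $\kappa=\Theta(1)$. The theorem still excludes every bound of the form $f(d)\cdot\mathrm{poly}(1/\eps)$.

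\paragraph{A Matching Algorithm.}
Our second result shows that the exponent $d\kappa$ is the right one.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$, $0\le\eta\le\eps/512$ and $d\ge1$. There is a deterministic solver that finds an $\eps$-equilibrium of every game with $\dim_{\eps/320}(\cA)\le d$, using $(1/\eps)^{O(d\kappa)}$ calls to $\eta$-oracles.
\end{theorem}

This replaces the factor $\eps^{-2}$ in the exponent of~\cite{assos} by $O(\ln(1/\eps)\ln\ln(1/\eps))$ as $\eps\to0$, and it needs a dimension bound for only one of the players. The two theorems match throughout the range $\eps^{5/4}\le\eta\le\eps/512$. In particular, improving the oracles from error $\eps/512$ to error $\eps^{1.01}$ turns a superpolynomial number of rounds into a polynomial one. Running exponentially many oracles in parallel does not.

\paragraph{Previous Lower Bounds and Techniques.}
Hazan and Koren~\cite{hk} showed that solving an $N\times N$ game with exact best responses takes time $\tilde\Theta(\sqrt N)$ at constant accuracy. Zhang and Sandholm~\cite{zs} proved exponential lower bounds for the double oracle algorithm itself on succinctly described games. For online classification with an empirical risk minimizer, bounds exponential in the Littlestone dimension appear in~\cite{assos,ks,ahr25}, and tradeoffs between regret and oracle calls are studied in~\cite{ahr26}. To our knowledge, no earlier lower bound ruled out a solver making $2^{O(d)}/\eps^2$ calls.

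The idea behind Theorem~\ref{thm:lower} comes from the lower bound of Karbasi and Larsen~\cite{kl} for parallel boosting, later sharpened in~\cite{lwy,chl}. Their weak learner releases one random group of hypotheses per round. A well-spread query is answered from the next group, by a concentration bound strong enough to handle exponentially many queries. A concentrated query is answered from a separate family of hypotheses that reveals nothing. We follow this plan, but three obstacles are new. An answer must be nearly as good as every action still hidden, whereas a weak learner need only beat a fixed threshold. There are two oracles, and each supplies material for querying the other. Finally, we need far more than $2^d$ groups, so the dimension cannot be bounded by counting.

The algorithm shares with the online learner of~\cite{assos} the scheme of running multiplicative weights on a growing pool of oracle answers. Our contribution is the choice of queries and their analysis. The analysis uses a variant of the be-the-leader argument~\cite{kv} and the predictor behind Littlestone's optimal algorithm~\cite{littlestone,rst}. Nesting learners across time scales has also been used for swap regret~\cite{ddfg,pr}.

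\section{Impossibility of Fast Convergence}
This section proves Theorem~\ref{thm:lower}. We describe a random game and its oracles, explain why they are hard, and then give the formal argument.

\paragraph{Basic Setup.}
We assume throughout that $\eps$, and hence $\eta$, is below a suitable absolute constant. Define \emph{bonuses} $B_m$ and \emph{losses} $L_m$ by
\begin{equation}\label{eq:BL}
B_0=L_0=4\eps,\qquad B_{m+1}=\frac{B_mL_m}{\eta/2},\qquad L_{m+1}=\frac{B_{m+1}L_m}{\eta/2}.
\end{equation}
Let $h$ be the smallest index with $L_h>\eta^{3/4}$. Since $L_0\le4\eta^{4/5}$, we have $h\ge1$. By induction, $B_m\le L_m$ and $2L_m/\eta\le(8\eps/\eta)^{3^m}$. Thus $(8\eps/\eta)^{3^h}>\eta^{-1/4}$, which gives $3^h>2^\kappa/16$. Together with $h\ge1$, this implies $h\ge\kappa/6$. The losses at least double in each step, so also $h\le\log_2(1/\eta)$. Set
\[
s=\lfloor d/9\rfloor,\quad G=\lfloor\eta^{-1/20}\rfloor,\quad N=G^{\lfloor s/8\rfloor},\quad M=\lceil s/\eps\rceil,\quad T=N^h,\quad \sigma=\eta^{7/10},\quad \Lambda=\frac{s\,\eta^{-1/10}}{16}.
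\]
Then $T=(1/\eps)^{\Omega(d\kappa)}$ and $\ln T\le s\ln^2(1/\eta)$. For small enough $c_0$, the assumptions of the theorem give
\begin{equation}\label{eq:budget}
p<T\qquad\text{and}\qquad t\le e^{\Lambda/2}.
\end{equation}

\paragraph{Handling Randomness.}
We construct one distribution over games and oracles on which every deterministic solver obeying~\eqref{eq:budget} succeeds with probability at most $1/10$. Averaging over its coins, the same holds for a randomized solver. Some fixed outcome of the distribution is then as required by the theorem.

\paragraph{Hard Game Distribution.}
Take the complete ordered $N$-ary tree of depth $h$, and number its leaves $1,\dots,T$ from left to right. A column is a pair $(w,c)$, where $w$ is a node other than the root and $c\in[M]$ is a \emph{color}. We say that it \emph{sits at} $w$. The payoff is $u=1/2+U$, and there are two kinds of rows.

A \emph{decoy} is a set $C$ of $s$ colors. Its payoff is $U(C,(w,c))=\frac12\one[c\in C]$.

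A \emph{tree row} is a triple $(v,i,j)$, where $v$ is an internal node, $0\le i\le N$ and $j\in[G]$. It sits at $v$. For each $v$ and $i$ there is a function $f_{v,i}:[i]\times[M]\to[G]$. The row $a=(v,i,j)$ \emph{marks} the column $(w,c)$ if $w$ is the $i'$-th child of $v$ for some $i'\le i$ and $f_{v,i}(i',c)=j$. If $v$ has depth $m$, then
\begin{equation}\label{eq:payoff}
U(a,(w,c))=B_m\cdot\one[w=v\text{ or }m=0]\;+\;L_m\cdot\one[w\text{ is a child of }v]\cdot\big(G\cdot\one[a\text{ marks }(w,c)]-1\big).
\end{equation}
On average over $j$, the second term is $0$ on the first $i$ children of $v$ and $-L_m$ on its other children. All payoffs of tree rows satisfy $|U|\le GL_{h-1}\le\sigma$, so $u$ takes values in $[0,1]$. The uniform mixture of the rows $(\rt,N,j)$ has $U=B_0$ against every column. Therefore
\begin{equation}\label{eq:value}
\max_a U(a,\nu)\ge4\eps\qquad\text{for every }\nu.
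\end{equation}

Call $v$ \emph{sparse} if no $s$ rows sitting at $v$ mark $s$ common columns. Independently for each $v$, we draw the functions $f_{v,0},\dots,f_{v,N}$ uniformly at random, conditioned on $v$ being sparse.

\paragraph{Hard Oracles.}
Every action gets a \emph{date}. Decoys have date $1$. The date of $(w,c)$ is the number of the first leaf below $w$, where a leaf counts as below itself. The date of $(v,i,j)$ is the number of the first leaf below $v$, plus the total number of leaves below the first $i$ children of $v$. Let $\cA_\tau$ and $\cB_\tau$ be the sets of rows and columns of date at most $\tau$. The date of a mixture is the largest date in its support. The solver starts with two fixed actions of date $1$.

On a query $\mu$ of date $\tau$, the column oracle returns the best response within $\cB_\tau$. For a query $\nu$ of date $\tau$, call a row $a$ \emph{lucky} if
\[
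U(a,\nu)>\max_{a'\in\cA_{\tau+1}}U(a',\nu)+\eta.
\]
The row oracle returns the best lucky row if there is one, and otherwise the best row in $\cA_{\tau+1}$. It is an $\eta$-oracle by definition. Both oracles break ties by a fixed order.

\paragraph{Intuition.}
Unless it hits a lucky row it has not yet reached, the solver advances the date by at most one per round. It cannot approach the value~\eqref{eq:value} without the root rows of date $T+1$. We thus have to keep it from designing a query on which a future row stands out.

One attempt is to guess some of the columns that a future row marks. The marks are random, so this has a reasonable chance of working only if the query is concentrated. A decoy is then a better response still.

The other attempt uses the tree. A future row at $v$ avoids the loss on the child $w$ that the solver is currently exploring, while the available rows at $v$ suffer it. So the solver could put mass on $w$. But the rows sitting at $w$ collect a much larger bonus from that mass, and they become the best responses before the loss is noticeable. A symmetric effect protects future columns. The recursion~\eqref{eq:BL} is what these two effects require. It grows doubly exponentially, which leaves room for $\Theta(\kappa)$ levels.

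\paragraph{Formal Proof.}
We use three lemmas. The first says that the distribution is well defined and that its games have small dimension. It is proved in Appendix~\ref{sec:dim}.

\begin{lemma}\label{lem:dim}
If its functions are drawn uniformly, a node is sparse with probability at least $1/2$. If all internal nodes are sparse, the game has dimension at most $d$ at every scale.
\end{lemma}

The other two do not assume sparsity.

\begin{lemma}\label{lem:col}
The column oracle is an $\eta$-oracle. Moreover, $\min_bU(\mu,b)\le\eps$ for every $\mu$ of date at most $T$.
\end{lemma}

\begin{lemma}\label{lem:row}
For every $\nu$ and every tree row $a=(v,i,j)$, there is an event $F(\nu,a)$, determined by $f_{v,i}$, without which $a$ is not lucky for $\nu$. For uniform $f_{v,i}$ it has probability at most $e^{-\Lambda}$.
\end{lemma}

We first derive the theorem. Fix a deterministic solver, which we may assume obeys~\eqref{eq:budget} on every game. Define its \emph{ideal run} by letting the row oracle ignore, in round $k$, all lucky rows outside $\cA_{k+1}$. By induction, the actions known before round $k$ of the ideal run have date at most $k$, and everything the solver has seen by then is determined by the functions of the rows in $\cA_k$.

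For an internal node $v$, let $F_v$ be the event that $F(\nu,a)$ occurs for some round $k$ of the ideal run, some query $\nu$ of that round, and some row $a\notin\cA_{k+1}$ sitting at $v$. Fix the functions at all other nodes, and suppose for a moment that those at $v$ are uniform. The function of such a row $a$ is then independent of the query $\nu$. At most $(N+1)G\le2T^2$ rows sit at $v$, so Lemma~\ref{lem:row} gives $\Pr[F_v]\le2T^2pt\,e^{-\Lambda}$. By Lemma~\ref{lem:dim}, conditioning on $v$ being sparse at most doubles this probability. There are at most $T$ internal nodes, and hence
\[
\Pr\Big[\bigcup_vF_v\Big]\le4T^4e^{-\Lambda/2}\le\frac1{10}.
\]
The last step uses $\ln T\le s\ln^2(1/\eta)$ and that $\eta$ is small.

If no $F_v$ occurs, the real run equals the ideal run. The output $\mu$ then has date at most $p+1\le T$. By Lemma~\ref{lem:col} and~\eqref{eq:value}, we have $V(\nu)-\min_bu(\mu,b)\ge3\eps$ for every $\nu$, so the solver fails. This proves Theorem~\ref{thm:lower}.

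For the proofs of Lemmas~\ref{lem:col} and~\ref{lem:row}, consider a query of date $\tau\le T$. Let $v_0,\dots,v_h$ be the path from the root to leaf $\tau$, and let $v_{m+1}$ be the $i_m$-th child of $v_m$. Actions sitting to the left of the path have date at most $\tau$, and those to its right have date greater than $\tau$. Columns on the path have date at most $\tau$. A row $(v_m,i,j)$ has date at most $\tau$ exactly when $i<i_m$.

\paragraph{Future Columns Do Not Help.}
We compare all future columns with a column on the path.

\begin{proof}[Proof of Lemma~\ref{lem:col}]
On a query of date $T+1$ the oracle is exact, so let $\mu$ have date $\tau\le T$. Let $z_m$ be the mass of the rows at $v_m$, with $z_h=0$. For a color $c$, put
\[
K(c)=B_0z_0+\tfrac12\,\mu(\{C:c\in C\}).
\]
Choose $m<h$ maximizing $L_mz_m$.

Consider a column $(w,c)\notin\cB_\tau$. No row in the support of $\mu$ sits at $w$ or marks this column. So $U(\mu,(w,c))$ equals $K(c)-L_{m'}z_{m'}$ if $w$ is a child of some $v_{m'}$, and $K(c)$ otherwise. In both cases it is at least $K(c)-L_mz_m$.

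The column $(v_{m+1},c)$ lies in $\cB_\tau$ and is also unmarked. By the choice of $m$ we have $z_{m+1}\le L_m/L_{m+1}$, so~\eqref{eq:BL} gives
\[
U(\mu,(v_{m+1},c))=K(c)-L_mz_m+B_{m+1}z_{m+1}\le K(c)-L_mz_m+\eta/2.
\]
This proves the first claim. For the second, some color has $K(c)\le B_0z_0+s/(2M)$ by averaging, and $L_mz_m\ge L_0z_0=B_0z_0$. For that color, the right side above is at most $\eps/2+\eta/2\le\eps$.
\end{proof}

\paragraph{Lucky Rows Are Unlikely.}
It remains to prove Lemma~\ref{lem:row}. Fix $\nu$ of date $\tau$. Call the $s$ colors of largest mass under $\nu$ \emph{common} and the others \emph{rare}. Let $\omega$ be the total mass of the common colors. We distinguish two cases according to $\omega$.

\paragraph{Concentrated Queries.}
Suppose that $\omega\ge2\sigma$. The decoy formed by the common colors has date $1$ and achieves $U=\omega/2\ge\sigma$. No tree row achieves more. Thus none is lucky, and we let $F(\nu,a)$ be empty.

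\paragraph{Well-Spread Queries.}
Suppose now that $\omega<2\sigma$. For $m\ge1$, let $y_m$ be the mass of the columns at $v_m$, and let $y_0=1$. A row at $v_m$ collects the bonus $B_my_m$. Put $P=\max_{m<h}B_my_m>0$. We claim that, for every choice of the functions,
\begin{equation}\label{eq:present}
\max_{a'\in\cA_{\tau+1}}U(a',\nu)\ge P-\eta/2.
\end{equation}
Let $m$ attain $P$. Recall that $\nu$ has no mass on the children of $v_m$ after $v_{m+1}$. If $m=h-1$, then the rows $(v_m,i_m,j)$ have date $\tau+1$, and their average payoff over $j$ is exactly $P$. If $m<h-1$, then the rows $(v_m,i_m-1,j)$ have date at most $\tau$ and average payoff $P-L_my_{m+1}$. Here $B_{m+1}y_{m+1}\le P\le B_m$, so $L_my_{m+1}\le L_mB_m/B_{m+1}=\eta/2$. This proves~\eqref{eq:present}.

Next consider a tree row $a=(v,i,j)$. If $a\in\cA_{\tau+1}$, it is not lucky. If $v$ is to the right of the path, then $U(a,\nu)=0$, and $a$ is not lucky by~\eqref{eq:present}. In these cases we let $F(\nu,a)$ be empty. Otherwise $v=v_m$ and $i\ge i_m$ for some $m$. Let $x$ be the mass of the columns at children of $v$, and let $Z$ be the mass of the columns of rare color that $a$ marks. Then
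\[
U(a,\nu)\le B_my_m+GL_m\,(Z+\omega-x/G).
\]
We let $F(\nu,a)$ be the event $Z>x/G+\eta/(4\sigma)$. If it does not occur, then
\[
U(a,\nu)\le P+\eta/4+2\sigma^2\le P+\eta/2,
\]
and $a$ is not lucky by~\eqref{eq:present}.

Since $i\ge i_m$, a uniform $f_{v,i}$ makes $a$ mark each column in the support of $\nu$ at a child of $v$ independently with probability $1/G$. So $\E[Z]\le x/G$. A column of rare color has mass at most $2\sigma/s$, and thus the squares of these masses sum to at most $2\sigma/s$. Hoeffding's inequality~\cite{hoeffding} gives
\[
\Pr[F(\nu,a)]\le\exp\left(-\frac{2(\eta/(4\sigma))^2}{2\sigma/s}\right)=\exp\left(-\frac{s\eta^2}{16\sigma^3}\right)=e^{-\Lambda}.
\]
This completes the proof of Lemma~\ref{lem:row}.

\section{A Matching Solver}
We now prove Theorem~\ref{thm:upper}. Put $\alpha=\eps/320$. We may assume that $\eta\ge\eps^2/1024$, since a more accurate oracle is also an oracle with this error, and for this error $\kappa=O(1)$.

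The main task is to gather rows that do well against mixtures not yet seen. A \emph{collector} receives mixtures $\nu_1,\dots,\nu_T$ one at a time and may call the row oracle between them. Its \emph{pool} $A_k$ consists of the starting row and all rows obtained before $\nu_k$ arrives. It is a \emph{$(T,R)$-collector} if it makes at most $2(T-1)$ calls and, for all inputs and all valid oracle answers,
\begin{equation}\label{eq:collector}
\frac1T\sum_{k=1}^T\max_{a\in A_k}u(a,\nu_k)\ \ge\ V\Big(\frac1T\sum_{k=1}^T\nu_k\Big)-R.
\end{equation}
Doing nothing is a $(1,1)$-collector. The next lemma reduces the error $R$.

\begin{lemma}\label{lem:step}
Let $n=\lceil c_1d\ln(1/\eps)\rceil$ for a large enough universal constant $c_1$. If $\eps/4<R\le1$, then a $(T,R)$-collector can be turned into a $(2^nT,\rho)$-collector, where $\rho=\max\{8\sqrt{\eta R},\,\eps/4\}$.
\end{lemma}

\paragraph{Algorithm.}
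Split the $2^nT$ inputs into blocks $i=1,\dots,2^n$ of length $T$, and view the blocks as the leaves of a complete binary tree. We identify a node $J$ with its set of leaves, and write $J_0$ and $J_1$ for its left and right child. Let $\bar\nu_i$ be the average input in block $i$, and let $\bar\nu_J$ be the average of $\bar\nu_i$ over $i\in J$. Leaf $i$ \emph{turns right} at $J$ if $i\in J_1$. Set
\[
\theta=(\eta/R)^{4/n}.
\]
For large $c_1$ we have $1/2\le\theta<1$. The new collector is Algorithm~\ref{alg:collect}. Its pool contains all rows obtained so far, including those found by the inner copies.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\KwIn{A $(T,R)$-collector and a stream of $2^nT$ mixtures}
\For{$i=1,\dots,2^n$}{
Run a fresh copy of the $(T,R)$-collector on block $i$\;
Let $J^1\supset\dots\supset J^k$ be the nodes at which $i$ turns right\;
$\Phi_i\gets(1-\theta)\sum_{l=1}^k\theta^{\,l-1}\bar\nu_{J^l_0}+\theta^k\bar\nu_i$\;
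Query the row oracle with $\Phi_i$ and call the answer $a_i$\;
}
\caption{Improving a Collector}\label{alg:collect}
\end{algorithm2e}

The query $\Phi_i$ covers the whole history, but its weights decay slowly from one time scale to the next. This keeps short recent intervals visible to an approximate oracle. The algorithm makes at most $2^n(2T-1)\le2(2^nT-1)$ calls, as required.

\paragraph{Analysis.}
Let $\pi_i$ be the average, over the inputs in block $i$, of the best payoff in the pool when that input arrives. Define the \emph{advantage} $x(a,i)=u(a,\bar\nu_i)-\pi_i$, and let $x(a,J)$ be its average over $i\in J$. The guarantee of the inner collector, and the fact that $a_i$ stays in the pool, give
\begin{equation}\label{eq:x}
x(a,i)\le R\quad\text{for all }a\text{ and }i,\qquad\qquad x(a_i,j)\le0\quad\text{for all }j>i.
\end{equation}
We must show that $\sup_ax(a,\rt)\le\rho$.

Call $J$ a \emph{hit} of leaf $i$ if $i\in J_1$ and $x(a_i,J_0)>\rho/4$. A hit is a time scale on which $a_i$ has an advantage in the past, although by~\eqref{eq:x} it has none in the future. Let $H(i)$ be the number of hits of $i$. We show that failure of the collector produces many hits, and that small dimension allows only few.

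\begin{lemma}\label{lem:many}
If $\sup_ax(a,\rt)>\rho$, then at least a $\rho/4$ fraction of the leaves have $H(i)\ge n/16$.
\end{lemma}

\begin{lemma}\label{lem:few}
We have $2^{-n}\sum_i2^{H(i)/4}\le13\,(27/\alpha)^d\binom{n+d}{d}$.
\end{lemma}

If the collector failed, the two lemmas would give
\[
\frac{\eps}{16}\,2^{n/64}\le13\left(\frac{27e\,(n+d)}{\alpha d}\right)^d.
\]
This is false for large $c_1$, so Lemma~\ref{lem:step} follows.

\begin{proof}[Proof of Lemma~\ref{lem:many}]
We define a number $\lambda_i$ for each leaf, and a \emph{deficit} $D_J(a)$ for each node and each row $a\in\cA$. Write $\lambda_J$ for the average of $\lambda_i$ over $J$, and define the \emph{slack} $\slack_J(a)=D_J(a)+\lambda_J-x(a,J)$. Traversing the tree from left to right, set
\[
D_{\rt}=0,\qquad D_{J_0}=D_J,\qquad D_{J_1}=D_J+\frac{1-\theta}{\theta}\,\slack_{J_0},\qquad \lambda_i=\sup_a\big(x(a,i)-D_i(a)\big).
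\]
The slack is non-negative at the leaves. At an internal node, the definitions give
\[
\slack_J=\frac12\Big(1-\frac{1-\theta}{\theta}\Big)\slack_{J_0}+\frac12\,\slack_{J_1}.
\]
Since $\theta\ge1/2$, the slack is non-negative everywhere. So deficits are non-negative and never decrease along a path from the root. It follows that $\lambda_i\le R\le1$ for all $i$, and that $\lambda_{\rt}\ge\sup_ax(a,\rt)>\rho$.

We next bound the deficit of $a_i$ at its own leaf. The recursion can be written as
\[
\theta D_{J_1}(a)=D_J(a)+(1-\theta)\big(\lambda_{J_0}-x(a,J_0)\big).
\]
Unrolling it along the $k$ right turns of $i$ shows that $\theta^k(x(a,i)-D_i(a))$ equals $u(a,\Phi_i)$ plus a term independent of $a$. As $a_i$ is an $\eta$-best response to $\Phi_i$, we get $x(a_i,i)-D_i(a_i)\ge\lambda_i-\eta\theta^{-k}$. Hence
\begin{equation}\label{eq:deficit}
D_i(a_i)\le R-\lambda_i+\eta\theta^{-k}.
\end{equation}

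Let $\Gamma$ be the set of leaves $i$ such that $\lambda_J\ge\rho/2$ for every node $J\ni i$, including the leaf itself. The remaining leaves form a disjoint union of nodes with $\lambda_J<\rho/2$. Since $\lambda_{\rt}>\rho$ and $\lambda_i\le1$, we have $|\Gamma|\ge\rho2^n/2$.

For $i\in\Gamma$, let $e(i)$ be the number of nodes on its path whose other child is disjoint from $\Gamma$. A random walk down the subtree spanned by $\Gamma$ ends at $i$ with probability $2^{e(i)-n}$. So at most $2^{n-n/16}$ leaves of $\Gamma$ have $e(i)>n/16$. By Hoeffding's inequality, at most $e^{-n/8}2^n$ leaves have fewer than $n/4$ right turns. For large $c_1$, both counts are at most $\rho2^n/8$. This leaves at least $\rho2^n/4$ leaves $i\in\Gamma$ with $e(i)\le n/16$ and $k\ge n/4$ right turns. Fix one of them.

At all but $n/16+H(i)$ of its right turns $J$, the child $J_0$ meets $\Gamma$ and $J$ is not a hit. There we have $\slack_{J_0}(a_i)\ge D_J(a_i)+\rho/4$, and so
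\[
D_{J_1}(a_i)+\rho/4\ge\big(D_J(a_i)+\rho/4\big)/\theta.
\]
Combining this growth with~\eqref{eq:deficit} and $\lambda_i\ge\rho/2$ yields
\[
\frac\rho4\,\theta^{\,n/16+H(i)-k}\le R+\eta\theta^{-k}.
\]
Finally $R\theta^k\le R\theta^{n/4}=\eta$. Therefore $\theta^{\,n/16+H(i)}\le8\eta/\rho\le\sqrt{\eta/R}=\theta^{n/8}$, which means $H(i)\ge n/16$.
\end{proof}

For the second lemma, we show that rows resembling one fixed function have few hits, and that rows departing from it belong to sets of smaller dimension.

\begin{proof}[Proof of Lemma~\ref{lem:few}]
For a node $I\ni i$, let $H_I(i)$ count the hits $J\subseteq I$ of $i$. Let $\Psi(m,r)$ be the maximum of $2^{-m}\sum_{i\in S}2^{H_I(i)/4}$ over all nodes $I$ with $|I|=2^m$ and all $S\subseteq I$ with $\dim_\alpha(\{a_i:i\in S\})\le r$. Then $\Psi(m,-1)=0$. We prove for $r\ge0$ that
\begin{equation}\label{eq:rec}
\Psi(m,r)\le13+\frac{26}{\alpha}\sum_{m'=0}^m\Psi(m',r-1).
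\end{equation}
By induction on $r$ this gives $\Psi(m,r)\le13(27/\alpha)^r\binom{m+r}{r}$, and the lemma is the case $m=n$, $r=d$.

Fix $I$ and a non-empty $S$, and put $A=\{a_i:i\in S\}$. For a column $b$, let $g(b)$ be the smallest $y$ such that $\{a\in A:u(a,b)\le y\}$ has the same dimension as $A$. The two sets
\begin{equation}\label{eq:two}
\{a\in A:u(a,b)<g(b)\}\qquad\text{and}\qquad\{a\in A:u(a,b)\ge g(b)+\alpha\}
\end{equation}
have dimension at most $r-1$. For the first this is the minimality of $g(b)$, and for the second it is the definition of dimension. A row in either set \emph{deviates} at $b$. A row of $A$ \emph{follows $g$ on $J$} if it deviates with probability less than $\alpha$ for $b\sim\bar\nu_J$.

Put $\gamma_j=\max\{0,\E_{b\sim\bar\nu_j}[g(b)]-\pi_j\}$. Call a node $J\subseteq I$ \emph{heavy} if $\sum_{j\in J}\gamma_j\ge8\alpha|J|$. Call a leaf $i\in J$ \emph{late in $J$} if $\sum_{j\in J,\,j>i}\gamma_j\le2\alpha|J|$. Suppose that $i\in S\cap J$ and $a_i$ follows $g$ on $J$. Then
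\[
\sum_{j\in J}\big|\max\{0,x(a_i,j)\}-\gamma_j\big|\le|J|\cdot\E_{b\sim\bar\nu_J}|u(a_i,b)-g(b)|\le2\alpha|J|.
\]
Using~\eqref{eq:x} and $\rho/8\ge10\alpha$, we conclude that
\begin{equation}\label{eq:follow}
i\text{ is late in }J,\quad\text{and if }J\text{ is a hit of }i\text{, then }J\text{ is heavy.}
\end{equation}

The \emph{rank} of a heavy node $J$ is the number of heavy nodes $J'$ with $J\subseteq J'\subseteq I$. Call $J$ \emph{live} if one of its leaves is late in all these nodes $J'$. Heavy ancestors of live nodes are live, and live nodes of equal rank are disjoint.

We claim that the live nodes of rank $l+2$ cover at most half of any live node $J$ of rank $l$. Let $i^*$ be the first leaf that is late in $J$. Each of these nodes inside $J$ has a leaf at or after $i^*$. At most one contains $i^*$, and its size is at most $|J|/4$. The others are disjoint heavy nodes lying after $i^*$, so their total size is at most $2\alpha|J|/(8\alpha)=|J|/4$. This proves the claim.

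Let $\ell(J)$ be the number of live nodes containing a node $J\subseteq I$. By the claim, at most a $2^{1-l/2}$ fraction of the leaves of $I$ have $\ell(i)\ge l$. Also $\ell(J)\le\ell(i)$ for all $i\in J$. So for every $m'\le m$,
\begin{equation}\label{eq:live}
\sum_{J\subseteq I,\ |J|=2^{m'}}|J|\,2^{\ell(J)/4}\le\sum_{i\in I}2^{\ell(i)/4}\le|I|\sum_{l\ge0}2^{1-l/4}\le13|I|.
\end{equation}

Now take $i\in S$. If $a_i$ follows $g$ on every node from $I$ down to the leaf $i$, then all its hits inside $I$ are live by~\eqref{eq:follow}. Thus $H_I(i)\le\ell(i)$, and these leaves contribute at most $13|I|$ to $\sum_{i\in S}2^{H_I(i)/4}$. Otherwise put $i$ into the set $S_J$, where $J$ is the highest of these nodes on which $a_i$ does not follow $g$. The hits of $i$ inside $I$ and strictly above $J$ are live, so $H_I(i)\le\ell(J)+H_J(i)$.

For each $i\in S_J$, the row $a_i$ deviates with probability at least $\alpha$ under $\bar\nu_J$. At any one column, the deviating rows lie in the two sets~\eqref{eq:two}. Hence
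\[
\sum_{i\in S_J}2^{H_J(i)/4}\le\frac1\alpha\,\E_{b\sim\bar\nu_J}\Bigg[\sum_{i\in S_J:\ a_i\text{ deviates at }b}2^{H_J(i)/4}\Bigg]\le\frac2\alpha\,|J|\,\Psi(\log_2|J|,\,r-1).
\]
Multiplying by $2^{\ell(J)/4}$, summing over $J$ and applying~\eqref{eq:live} proves~\eqref{eq:rec}.
\end{proof}

\paragraph{Finding the Equilibrium.}
Start from the $(1,1)$-collector and apply Lemma~\ref{lem:step} until the error is $\eps/4$. Each application before the last replaces $R/(64\eta)$ by its square root. So $k$ applications suffice once $(64\eta)^{-1/2^k}\le\eps/(256\eta)$. Since $\eps/\eta\ge512$, we have $\eps/(256\eta)\ge(\eps/\eta)^{1/9}$, and at most $\kappa+4$ applications are needed. We obtain a $(T,\eps/4)$-collector with $T=(1/\eps)^{O(d\kappa)}$. Its pools have at most $2T$ rows.

We combine it with the standard guarantee for multiplicative weights.

\begin{theorem}[{\cite[Theorem 2.2]{cbl}}]\label{thm:mw}
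Consider $W$ steps of play with $K$ actions and arbitrary payoffs in $[0,1]$. The multiplicative weights algorithm picks a mixture of the actions before each step, and its average payoff is at least that of the best fixed action minus $\sqrt{\ln(K)/(2W)}$.
\end{theorem}

The solver runs $T$ phases of $W=\lceil8\eps^{-2}\ln(2T)\rceil$ steps each. In phase $k$, it runs multiplicative weights on the pool $A_k$, and the column oracle responds to the mixture played in each step. The uniform mixture of these $W$ responses is given to the collector as $\nu_k$. The output is the average $\mu$ of all mixtures played, together with the average $\nu$ of all the $\nu_k$.

Let $\bar u$ be the average payoff over all steps. Theorem~\ref{thm:mw} and~\eqref{eq:collector} give $\bar u\ge V(\nu)-\eps/2$. The guarantee of the column oracle gives $\bar u\le\inf_bu(\mu,b)+\eta$. So $(\mu,\nu)$ is an $\eps$-equilibrium. The solver makes at most $T(W+2)=(1/\eps)^{O(d\kappa)}$ calls, which proves Theorem~\ref{thm:upper}.

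\section{Conclusion}
For oracle errors $\eps^{5/4}\le\eta\le\eps/512$, solving real-valued games of dimension $d$ takes $(1/\eps)^{\Theta(d\kappa)}$ best responses, once $d$ and $1/\eps$ exceed absolute constants. The same bound describes the number of rounds when exponentially many queries may be asked at once.

Our lower bound uses both the error of the oracles and payoffs of very different magnitudes. It therefore does not cover exact oracles or payoffs restricted to $\{0,1\}$. Theorem~\ref{thm:upper} applies in those settings, but we do not claim that it is optimal there. It would be interesting to know how accurate the oracles must be, if any accuracy suffices, before real-valued games can be solved with $f(d)\cdot\mathrm{poly}(1/\eps)$ calls.

\begin{thebibliography}{99}
\bibitem{assos} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis, and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. In \emph{COLT}, 2023. arXiv:2307.01689.
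\bibitem{ahr25} I.~Attias, S.~Hanneke, and A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
\bibitem{ahr26} I.~Attias, S.~Hanneke, and A.~Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{chl} A.~da Cunha, M.~M. H{\o}gsgaard, and K.~G. Larsen. Optimal parallelization of boosting. In \emph{NeurIPS}, 2024.
\bibitem{ddfg} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.
\bibitem{dg} C.~Daskalakis and N.~Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. In \emph{STOC}, 2022.
\bibitem{fs} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29:79--103, 1999.
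\bibitem{hlm} S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.
\bibitem{hk} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71:291--307, 2005.
\bibitem{kl} A.~Karbasi and K.~G. Larsen. The impossibility of parallelizing boosting. In \emph{ALT}, 2024.
\bibitem{ks} A.~Kozachinskiy and T.~Steifer. Simple online learning with consistent oracle. In \emph{COLT}, 2024.
\bibitem{psro} M.~Lanctot, V.~Zambaldi, A.~Gruslys, A.~Lazaridou, K.~Tuyls, J.~P\'erolat, D.~Silver, and T.~Graepel. A unified game-theoretic approach to multiagent reinforcement learning. In \emph{NeurIPS}, 2017.
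\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.
\bibitem{lwy} X.~Lyu, H.~Wu, and J.~Yang. The cost of parallelizing boosting. In \emph{SODA}, 2024.
\bibitem{mgb} H.~B. McMahan, G.~J. Gordon, and A.~Blum. Planning in the presence of cost functions controlled by an adversary. In \emph{ICML}, 2003.
\bibitem{pr} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.
\bibitem{rst} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16:155--186, 2015.
\bibitem{zs} B.~H. Zhang and T.~Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.
\end{thebibliography}

\appendix
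\section{Dimension of the Hard Game}\label{sec:dim}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Fix $s$ rows $(v,i,j)$ with $i\ge1$, and $s$ columns at children of $v$. Two rows with the same $i$ never mark a common column. If all the values of $i$ differ, the $s^2$ marks are independent and each has probability at most $1/G$. So $v$ fails to be sparse with probability at most $(NG)^s(NM)^sG^{-s^2}$. We have $N^2\le G^{s/4}$ and $M\le2s/\eta\le2sG^{40}$. Since $s\ge100$, this gives $N^2GM\le G^s/2$, and the first claim follows.

For the dimension, consider predicting the exact payoffs of an unknown row on columns presented one at a time, where the true payoff is revealed after each prediction. If $\dim_\alpha(\cA)\ge r$ for some $\alpha>0$, an adversary can force $r$ mistakes: it presents the column from the definition and keeps a side on which the prediction is wrong. The same holds for columns. It is therefore enough to give predictors with at most $d$ mistakes.

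At a known sparse node, the marks of an unknown row can be predicted with at most $2s$ mistakes. Predict every unseen column to be unmarked until $s$ marked columns are found. Fewer than $s$ rows are then consistent. Following any consistent row, each further mistake eliminates one of them. By symmetry, the same bound holds for the marks on an unknown column at a child of that node.

\emph{Rows.} Predict $U=0$ until the first mistake, say at $(w,c)$. By~\eqref{eq:payoff}, the row is a decoy, or it sits at the root, at $w$, or at the parent of $w$. Decoys can be predicted with $s$ mistakes, and the rows at a known node with $2s$. Try these four possibilities in turn, abandoning each after $2s+1$ mistakes. The total is at most $8s+5\le d$.

\emph{Columns.} Let $(w,c)$ be unknown. Against decoys, predict $U=0$ until the first mistake. This leaves $s$ candidates for $c$, so decoys cause at most $s$ mistakes in all. Against tree rows, predict $U=B_0$ at the root and $U=0$ elsewhere, until the first mistake. It occurs at a row sitting at $w$ or at the parent of $w$, which leaves two candidates for the parent. Given the parent, the rows sitting there cause at most $2s$ mistakes. The remaining tree rows cause at most one, because such a mistake reveals $w$. Trying both candidates gives a total of at most $s+1+2(2s+2)\le d$.
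\end{proof}

\end{document}
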